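# Three-layer logistic networks with integer parameters: error, neurons and bits

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study uniform approximation on $[0,1]^d$ by logistic networks with one hidden layer in which every weight, threshold and output gain is an integer. Two constructions are given. First, in fixed dimension, a real neuron with gain at most $1$ in absolute value and other parameters bounded by $W$ can be replaced, within error $\delta$, by $\mathrm{polylog}(W/\delta)$ integer neurons with gains $\pm1$ and parameters bounded by $W\,\mathrm{polylog}(W/\delta)$. Second, for every fixed $d\ge1$ and $r>0$, integer networks with $N$ neurons and gains $\pm1$ approximate the Hölder ball of order $r$ with error $O(N^{-r/d})$, the classical order for real parameters. Words of $\frac1d\log_2N+O(\log\log N)$ bits suffice for this, and that length is necessary up to the $O(\log\log N)$ term. The worst-case error is thereby determined, up to a power of $\log N$, for every number of neurons and every word length.

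**Keywords:** Artificial neural networks, Integer weights, Logistic function, Approximation order, Word length.

## 1. Introduction

Cybenko [7] proved that one hidden layer of sigmoid neurons can approximate every continuous function on a cube. For the logistic activation, Mhaskar [19] showed that $N$ neurons give error $O(N^{-r/d})$ for functions of $d$ variables with $r$ bounded derivatives. Maiorov and Meir [18] showed that this order is optimal up to a logarithmic factor. These theorems allow arbitrary real parameters.

A digital device stores its parameters in words of limited length, often as integers [10]. Bao, Zhou and Yan [2] asked what a three-layer network can approximate when its weights, thresholds and gains are all $n$-bit integers. They found sigmoid functions for which integer networks are not even dense. They also gave error bounds and neuron counts for the step activation with one input. For sigmoid activations they left open the quantitative relation between the error, the number of neurons and the number of bits, and they named the case of several inputs as a further direction.

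The related results known to us relax at least one of these constraints. Chui and Li [6] use integer weights and thresholds with real gains. Khan [16] uses ternary weights with real thresholds. Rounding arguments [5, 13] keep $O(\log(1/\delta))$ digits after the binary point to reach error $\delta$. Güntürk and Li [14] obtain one-bit quadratic and ReLU networks of growing depth. The constructions in [3, 17] use several layers and specially designed activations. For a single logistic layer, Fu and Wang [12] recently obtained the order $N^{-r/d}$ in $L^2$ with real parameters of polynomial size. We know of no earlier proof of this order with integer parameters.

In this paper we treat the logistic activation with any number of inputs, in the uniform norm. We show the following.

(i) A real network with $N$ neurons, gains in $[-1,1]$ and other parameters bounded by $W$ is within $\delta$ of an integer network with one hidden layer and gains $\pm1$. For fixed $d$, the number of neurons and the parameter bound grow only by powers of $\log(NW/\delta)$. So the word length exceeds $\log_2W$ by only $O(\log\log(NW/\delta))$ bits (Theorem 2).

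(ii) Let $E(N,n)$ be the worst-case error on the Hölder ball of order $r>0$ for networks with $N\ge2$ neurons and $n$-bit integer parameters. Then
$$c\left[(N\log N)^{-r/d}+(2^n\log N)^{-r}\right]\le E(N,n)\le C\left[N^{-r/d}+(2^n/n^{A})^{-r}\right].\tag{1}$$
Here $A$ is an absolute constant, and $c,C>0$ depend on $d$ and $r$. The upper bound needs only the gains $\pm1$ (Theorems 1 and 3).

By (ii), the least word length that gives Mhaskar's order is $\frac1d\log_2N+O(\log\log N)$. Its leading term does not depend on the smoothness. As in [2], only the parameters are discrete, while the activation and the sums are evaluated exactly. Our constants are large, and we do not optimize them.

Several ideas in the proofs come from elsewhere. Hiding rounding errors in differences of high order is the principle of sigma-delta quantization [8], brought to networks in [14]. Treating finitely many exceptional points before rounding is familiar from approximation by integer polynomials [11]. Our separation of points near simple fractions from all other points follows the circle method. The real ridge expansion in Lemma 7 follows Petrushev [20] and, more closely, Fu and Wang [12]. Other sources are named where they are used.

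Section 2 fixes the model and the notation. Section 3 states and proves the results. Section 4 summarizes them and records what remains open.

## 2. Preliminaries

Throughout, $\sigma(t)=1/(1+e^{-t})$, $I=[0,1]^d$, and $\|\cdot\|$ is the uniform norm on $I$. For $z=(w,\theta)\in\mathbb R^{d+1}$ we write $z(x)=w\cdot x+\theta$. The Euclidean and maximum norms of $z$ are $|z|$ and $|z|_\infty$. A three-layer network with $N$ hidden neurons computes
$$G(x)=\sum_{i=1}^N\alpha_i\,\sigma(z_i(x)).\tag{2}$$
We call $\alpha_i$ the gain of the $i$th neuron.

**Definition 1.** *The network (2) is an integer network if all $\alpha_i\in\mathbb Z$ and all $z_i\in\mathbb Z^{d+1}$. Its size is $\sum|\alpha_i|$, and its height is $\max|z_i|_\infty$.*

By repeating neurons, an integer network of size $S$ can be written with $S$ neurons whose gains are $\pm1$.

**Definition 2.** *Let $r=r_0+r_1$, where $r_0\ge0$ is an integer and $0<r_1\le1$. The Hölder ball $\mathcal H^r$ consists of the functions on $I$ whose partial derivatives of order at most $r_0$ are bounded by $1$, and whose derivatives of order $r_0$ satisfy $|\partial^\alpha f(x)-\partial^\alpha f(y)|\le|x-y|^{r_1}$.*

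**Definition 3.** *We put $E(N,n)=\sup_{f\in\mathcal H^r}\inf_G\|f-G\|$. The infimum is over networks with at most $N$ neurons whose gains, weights and thresholds are integers of absolute value at most $2^n-1$.*

**Definition 4.** *A bump is a function $\varphi$ that is holomorphic in $|\operatorname{Im}u|<1$, is real on $\mathbb R$, and satisfies $|\varphi(u)|\le e^{-|\operatorname{Re}u|/2}$ in that strip.*

The formula for $\sigma$ gives
$$|\sigma(\zeta)|\le1\quad(|\operatorname{Im}\zeta|\le1),\qquad|\sigma(\zeta)|=|1-\sigma(-\zeta)|\le2e^{\operatorname{Re}\zeta}\quad(\operatorname{Re}\zeta\le-1).\tag{3}$$
Using the first estimate for $|u|\le2$ and the second for $|u|>2$, we get
$$|\sigma(u+v)|\le2\qquad\left(u\in\mathbb R,\ v\in\mathbb C,\ |v|\le\tfrac14(1+|u|)\right).\tag{4}$$
The function $\sigma$ is holomorphic at all these points.

We use the classical theorems of Jackson and Bernstein, and Markov's inequality [9]. The last says that a polynomial $p$ of degree at most $k$ satisfies $\max|p'|\le(2k^2/M)\max|p|$ on an interval of length $M$. We also use two further results.

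* **Warren's theorem** [21]. If $m\ge V$, then $m$ real polynomials of degree at most $\Delta$ in $V$ variables take at most $(4e\Delta m/V)^V$ sign patterns in $\{-1,1\}^m$.
* **The transference theorem** [1]. For a full lattice in an $m$-dimensional Euclidean space, the covering radius times the length of the shortest nonzero dual vector is at most $m$.

Lemmas 2–5 involve a sufficiently large integer $\ell$. The following terms shorten their statements.

**Definition 5.** *A quantity is moderate if its absolute value is at most $\ell^{C}$, and negligible if its absolute value is at most $\ell^{C}e^{-\ell}$, where $C$ is an absolute constant. A function on $\mathbb R$ is realizable if it differs negligibly, uniformly on $\mathbb R$, from a one-input integer network of moderate size and height.*

These constants will always be uniform over the functions considered. A sum of moderately many realizable functions is then realizable. So is $g(jt-p)$, if $g$ is realizable and $j,p$ are moderate integers.

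## 3. Main results

We begin with what cannot be achieved. The first term of the next bound comes from the known sign-counting argument, as in [18].

**Theorem 1.** *For $d\ge1$ and $r>0$ there is $c>0$ such that, for all $N\ge2$ and $n\ge1$,*
$$E(N,n)\ge c\left[(N\log N)^{-r/d}+(2^n\log N)^{-r}\right].$$

*Proof.* Let $K$ be a positive integer. Adding smooth functions with disjoint supports, we find members of $\mathcal H^r$ that take the values $\pm2c_0K^{-r}$, with any prescribed signs, on the grid $\{0,1/K,\dots,1\}^d$. Here $c_0>0$ depends only on $d$ and $r$. Suppose that $E(N,n)<c_0K^{-r}$. Then admissible networks take every sign pattern on the grid, with absolute values at least $c_0K^{-r}$.

Use the numbers $\alpha_i$, $e^{\theta_i}$ and $e^{w_{ij}/K}$ as $(d+2)N$ variables. After positive denominators are cleared, the value of (2) at a grid point is a polynomial in them of degree at most $1+N(dK+1)$. Warren's theorem gives $K^d=O(N\log(2K))$, so $K^d=O(N\log N)$. Taking $K$ just above this range proves $E(N,n)\ge c(N\log N)^{-r/d}$.

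Next choose signs that alternate along the first coordinate axis, and restrict the network to that axis. By (3), the restriction is holomorphic and bounded by $N2^n$ for $|\operatorname{Im}t|\le2^{-n}$. By Bernstein's theorem it is within $O(N4^ne^{-c_1K/2^n})$, on $[0,1]$, of a polynomial of degree less than $K$. Such a polynomial cannot alternate in sign at $K+1$ points. Hence
$$c_0K^{-r}=O\!\left(N4^ne^{-c_1K/2^n}\right).$$
This fails for $K=\lceil C2^n\log(N2^n)\rceil$ with $C$ large. Therefore $E(N,n)\ge c(2^n\log(N2^n))^{-r}$. This gives the second term when $2^n\le N$. When $2^n>N$, the second term is smaller than the first. ∎

We now turn to the constructions. The first tool is the norming-set argument of [15], which allows interpolation of high order with bounded coefficients.

**Lemma 1.** *Let $m,\ell\ge1$ be integers. Let $Y\subset[-1,1]^m$ be a finite set that comes within $1/(2m\ell^2)$ of every point of the cube in the maximum norm. There are real numbers $c_y$, $y\in Y$, with $\sum|c_y|\le2$ and at most $(\ell+1)^m$ of them nonzero, such that*
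$$\Big|F(0)-\sum_yc_yF(y)\Big|\le2\cdot3^{-\ell}\sup|F|$$
*for every bounded holomorphic function $F$ on the polydisc $|s_i|<3$.*

*Proof.* Let $p$ have total degree at most $\ell$. Markov's inequality gives $\max_{[-1,1]^m}|p|\le\max_Y|p|+\frac12\max_{[-1,1]^m}|p|$. Hence $|p(0)|\le2\max_Y|p|$. By duality there are $c_y$ with $\sum|c_y|\le2$ and $p(0)=\sum c_yp(y)$ for all such $p$.

A linear dependence among the evaluations in use lets us remove one of them without increasing $\sum|c_y|$. So at most $(\ell+1)^m$ are needed.

Cauchy's estimate for $\zeta\mapsto F(\zeta s)$ shows that, on the cube, $F$ differs from its Taylor polynomial of degree $\ell$ by at most $\frac12 3^{-\ell}\sup|F|$. The claim follows. ∎

The next lemma removes the need for real gains. It produces a localized function with positive integral whose real multiples can all be realized.

**Lemma 2.** *For large $\ell$ there is a real linear combination $\psi$ of one-input neurons with the following properties.*

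*(a) $\int_{\mathbb R}\psi\ge\frac18\ell^{-9}$, and $|\psi(t)|\le3e^{-\ell^9|t|}$ on $\mathbb R$.*

*(b) $\psi$ is holomorphic and bounded by $2$ at the points $u+v$ with $u\in\mathbb R$, $v\in\mathbb C$ and $|v|\le\frac18(|u|+\ell^{-25})$.*

*(c) $c\psi$ is realizable for every moderate real number $c$.*

*Proof.* Put $D=\ell^3$ and $m=D^3=\ell^9$. To a real polynomial $a(X)=\sum a_jX^j$ we attach the network
$$G_a(t)=\sum_ja_j\,\sigma((m+j)t+1).$$

*Step 1: small integer polynomials with negligible networks.* We use the pigeonhole argument of Bloch and Pólya [4]. There are $2^{D+1}$ polynomials of degree at most $D$ with coefficients $0$ and $1$. Their first $\ell$ Taylor coefficients at $X=1$ are integers in $[0,(D+1)^\ell]$. These form at most $(D+2)^{\ell^2}<2^{D+1}$ different vectors. Subtract two polynomials with the same vector, and divide by a power of $X$. We get a polynomial $P$ with coefficients in $\{0,\pm1\}$ such that
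$$\deg P\le D,\qquad P(0)\ne0,\qquad(X-1)^\ell\mid P.$$

Let $i\ge0$, $1\le q\le D+1$ and $t\in\mathbb R$. By (4), the function $\zeta\mapsto\sigma((m+i+\zeta)t+1)$ is holomorphic and bounded by $2$ for $|\zeta|\le m/4$. On $[0,D(D+1)]$ it therefore differs from a polynomial of degree less than $\ell$ by $O((8/D)^\ell)$. The coefficient sequence of $P(X^q)$ annihilates such polynomials. So the network attached to $X^iP(X^q)$ is negligible on $\mathbb R$.

*Step 2: rounding.* Let $\zeta$ be a common root of $P(X),P(X^2),\dots,P(X^{D+1})$. Then $\zeta\ne0$, and two of the numbers $\zeta,\dots,\zeta^{D+1}$ coincide, since all are roots of $P$. So $\zeta$ is a root of unity of order at most $D$. Its multiplicity in $P$ is at most $D$. The greatest common divisor of these $D+1$ polynomials therefore divides
$$R(X)=\prod_{q=1}^D\Big(\frac{1-X^q}{q}\Big)^D=(1-X)^{D^2}U(X).$$
Here $U$ has degree at most $m$, and its coefficients $U_i$ are nonnegative with sum $1$.

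Let $a$ be a real polynomial divisible by $R$, with moderate degree and moderate coefficients. Then
$$a(X)=\sum_{q=1}^{D+1}b_q(X)P(X^q)$$
for some real polynomials $b_q$. We may reduce $b_2,\dots,b_{D+1}$ modulo $P$ and adjust $b_1$. Then all $b_q$ have moderate degree.

Round their coefficients to nearest integers. The sum becomes an integer polynomial $\tilde a$. However large the coefficients of the $b_q$ were, $a-\tilde a$ is a combination of moderately many polynomials $X^iP(X^q)$ with coefficients in $[-\frac12,\frac12]$. Hence $G_{\tilde a}$ has moderate size and height, and $G_a-G_{\tilde a}$ is negligible by Step 1. Thus $G_a$ is realizable.

*Step 3: a multiple of $R$ whose network has positive integral.* For the integers $0\le j\le D^8$ put
$$y_j=\sum_iU_i\frac{m}{m+i+j}.$$
Then $0\le y_j\le1$, $y_0\ge\frac12$ and $y_{7m}\le\frac18$.

Suppose that a polynomial $p$ of degree less than $D^2$ satisfies $|p(j)-y_j|\le\frac18$ for all these $j$. Markov's inequality on $[0,D^8]$ gives first $|p|\le2$ and then $|p'|\le4D^{-4}$. So $p(0)-p(7m)\le28/D$. But this difference is at least $\frac18$, a contradiction for large $\ell$.

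By duality there is a real sequence $(a^0_j)_{0\le j\le D^8}$ that annihilates the polynomials of degree less than $D^2$ and satisfies
$$\sum|a^0_j|\le1,\qquad\sum a^0_jy_j\ge\tfrac18.$$
The polynomial $a^0(X)=\sum a_j^0X^j$ is divisible by $(1-X)^{D^2}$. Hence $a=a^0U$ is divisible by $R$, and
$$\sum|a_j|\le1,\qquad\sum a_j=0,\qquad\sum\frac{a_j}{m+j}\ge\frac1{8m}.$$

Take $\psi=G_a$. Since $\sum a_j=0$, we may subtract the step function $1_{t\ge0}$ from each neuron. For $\lambda>0$, the function $\sigma(\lambda t+1)-1_{t\ge0}$ has integral $1/\lambda$ and absolute value at most $3e^{-\lambda|t|}$. This proves (a).

All slopes $\lambda=m+j$ are at most $\ell^{25}$. For $u,v$ as in (b) we thus have $|\lambda v|\le\frac18(|\lambda u|+1)\le\frac14(1+|\lambda u+1|)$, and (4) gives (b). Step 2, applied to $ca$, gives (c). ∎

We shall combine the functions $\psi(jt-p)$ with integers $j,p$. Their centres $p/j$ leave gaps around the fractions with small denominators. Inside these gaps we use the exponential tail of $\sigma$ instead.

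**Lemma 3.** *Let $g$ be holomorphic and bounded by $4$ in $|u|<1$, and real for real $u$. For large $\ell$ there is an integer network $H$, of moderate size and of height at most $3\ell^2$, such that $g-H$ is negligible for complex $|u|\le1/(3\ell)$, and $H$ is negligible for complex $u$ with $|\operatorname{Re}u|\ge3\ell$.*

*Proof.* For $|s|<1$ put $u=\frac12\operatorname{arcsinh}s$, so that $|u|\le\pi/4$. As a function of $s$, the product $e^{-u}g(u)$ has real Taylor coefficients bounded by $4e$. Truncate its series at degree $\ell$ and expand the powers of $s=\sinh2u$. For $|u|\le1/(3\ell)$ this gives, with negligible error,
$$g(u)\approx\sum_{j\text{ odd},\ |j|\le2\ell+1}c_je^{ju},\qquad\sum|c_j|\le4e(\ell+1).$$
A greedy expansion in base $e$ gives $c_j=\sum_{i=2}^{\ell}n_{ji}e^{-i}+O(e^{-\ell})$, with integers $n_{ji}=O(\ell)$.

We next invert a Lambert series. Let $\mu$ be the Möbius function. For odd $k$ and $\nu\ge1$ put $b_k=\mu(k)$ and $b_{2^\nu k}=2^{\nu-1}\mu(k)$. This integer sequence is the Dirichlet inverse of $(-1)^{k-1}$, and $|b_k|\le k$. For $\operatorname{Re}v\le-1$ we have $\sigma(v)=\sum_{k\ge1}(-1)^{k-1}e^{kv}$, and therefore
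$$e^v=\sum_{k\ge1}b_k\sigma(kv)=\sum_{k=1}^{\ell}b_k\sigma(kv)+O(\ell e^{-\ell}).$$
When $|u|\le1/(3\ell)$, this applies to each $v=ju-i$. So in that disc $g$ differs negligibly from
$$H_0(u)=\sum_{j,i,k}n_{ji}b_k\,\sigma(k(ju-i)).$$

No $j$ is zero. By (3), there are therefore moderate integers $n_+$ and $n_-$ such that $H_0-n_\pm$ is negligible for $\pm\operatorname{Re}u\ge3\ell$. The network
$$H(u)=H_0(u)-n_+\sigma(u-2\ell)-n_-\sigma(-u-2\ell)$$
has all the required properties. ∎

Together, these two constructions handle the whole line.

**Lemma 4.** *Let $\ell$ be large. Let $g$ be holomorphic in $|\operatorname{Im}t|<2$ and real on $\mathbb R$, with $|g(t)|\le4\exp(-|\operatorname{Re}t|/(2\ell^3))$ in that strip. Then $g$ is realizable.*

*Proof.* Put
$$J=\ell^{28},\qquad T=2\ell^4,\qquad\rho=(18\ell^3J^3)^{-1},\qquad\lambda=2J/\rho.$$
Call a reduced fraction $\xi=p/q$ simple if $1\le q\le J$. Distinct simple fractions are at least $J^{-2}$ apart. The function $g$ is negligible for $|\operatorname{Re}t|\ge T$.

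*Step 1: the simple fractions.* For each simple $\xi=p/q$ with $|\xi|\le T+1$, apply Lemma 3 to $g$ in the variable $u=6\ell J^2(qt-p)$. We get an integer network $H_\xi(t)$ of moderate size and height, whose slopes are at most $1/\rho$ in absolute value. It differs negligibly from $g$ for $|t-\xi|\le\rho$. It is negligible for $|\operatorname{Re}t-\xi|\ge\frac12J^{-2}$.

There are moderately many such $\xi$, so it suffices to realize $h=g-\sum_\xi H_\xi$. By (3), $h$ is holomorphic and moderate in the strip $|\operatorname{Im}t|\le\rho$. It is negligible on the disc of radius $\rho$ about every simple fraction. It is also negligible in the part of the strip where $|\operatorname{Re}t|\ge T+2$.

*Step 2: an integral representation.* Put $\psi_0=\psi/\int\psi$ and $\mu_s=\frac1{s!}\int(-u)^s\psi_0(u)\,du$. Then $\mu_0=1$, and Lemma 2(a) gives
$$\frac1{s!}\int|u|^s|\psi_0(u)|\,du\le48\,\ell^{-9s}.\tag{5}$$
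So $\sum\mu_s\zeta^s$ is within $\frac12$ of $1$ on the closed unit disc. Its reciprocal $\sum\gamma_s\zeta^s$ has real coefficients with $|\gamma_s|\le2$. Define
$$h_*=\sum_{s<\ell}\gamma_s\lambda^{-s}h^{(s)}.$$
Cauchy's estimates show that $\lambda^{-\ell}h^{(\ell)}$ is negligible on $\mathbb R$, and that
$$|h_*(\tau)|\le3\max_{|t-\tau|\le3\ell/\lambda}|h(t)|\qquad(\tau\in\mathbb R).\tag{6}$$

In the integral $\int h_*(t-u/\lambda)\psi_0(u)\,du$, expand each $h^{(s)}$ about $t$ to degree $\ell-s-1$. By the choice of the $\gamma_s$, the polynomial terms add up to $h(t)$. By (5), the remainders total at most $96\ell\lambda^{-\ell}\sup_{\mathbb R}|h^{(\ell)}|$, which is negligible.

Let $\Omega$ be the set of $\tau\in[-T-3,T+3]$ at distance more than $J/\lambda$ from all simple fractions. Since $(J+3\ell)/\lambda\le\rho$, Step 1 and (6) show that $h_*$ is moderate on $\Omega$ and negligible outside it. Substituting $\tau=t-u/\lambda$, we obtain
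$$h(t)\approx\frac{\lambda}{\int\psi}\int_\Omega h_*(\tau)\,\psi(\lambda(t-\tau))\,d\tau,\tag{7}$$
with negligible error on $\mathbb R$.

*Step 3: integer slopes and thresholds.* Fix $\tau\in\Omega$. Dirichlet's theorem gives a reduced fraction $p_0/q$ with $q\le\lambda/J$ and $|q\tau-p_0|\le J/\lambda$. Since $\tau\in\Omega$, we have $q>J$.

As $j$ runs through $q$ consecutive integers, $jp_0$ runs through all residues modulo $q$. So the numbers $j\tau$ come within $1/q+J/\lambda\le2/J$ of every real number modulo $1$. Meanwhile $j/\lambda$ changes by at most $1/J$. Hence the points $(j/\lambda,\ j\tau-p)$, with $j,p\in\mathbb Z$, come within $2/J$ of every point of the plane in the maximum norm.

Introduce the coordinates
$$s_1=24(j/\lambda-1),\qquad s_2=24\ell^{25}(j\tau-p).$$
In them our points come within $48\ell^{-3}$ of every point. So those lying in $[-1,1]^2$ satisfy the hypothesis of Lemma 1. With $u=\lambda(t-\tau)$ we have
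$$\psi(jt-p)=\psi\Big(u+\frac{s_1u+s_2\ell^{-25}}{24}\Big).$$
By Lemma 2(b), the right side is holomorphic and bounded by $2$ for $|s_1|,|s_2|<3$. Lemma 1 therefore gives
$$\psi(\lambda(t-\tau))=\sum_{j,p}c_{jp}\,\psi(jt-p)+O(3^{-\ell}),\qquad\sum|c_{jp}|\le2,\tag{8}$$
uniformly in $t$. The coefficients depend on $\tau$ but not on $t$, and all $j,p$ that occur are moderate.

Since $\psi$ is uniformly continuous, we may replace the integral (7) by a finite sum over points of $\Omega$, with negligible error and moderate total absolute weight. Insert (8) and collect equal pairs $(j,p)$. Then $h$ differs negligibly from a combination of moderately many functions $\psi(jt-p)$ with moderate real coefficients. Each term is realizable by Lemma 2(c). ∎

A second use of Lemma 1 takes us to several inputs.

**Lemma 5.** *There is an absolute constant $A\ge1$ with the following property. Let $\ell$ be sufficiently large in terms of $d$. Let $\varphi$ be a bump, and let $z\in\mathbb R^{d+1}$ satisfy $|z|_\infty\le W$, where $W\ge1$. Then some integer network $G$, of size at most $\ell^{A+d}$ and height at most $W\ell^A$, satisfies*
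$$\|\varphi(z(\cdot))-G\|\le\ell^{A+d}e^{-\ell}.$$

*Proof.* Write $z=(w,\theta)$. For $x\in I$, the function $F(s)=\varphi((w+s/(3d))\cdot x+\theta)$ is holomorphic and bounded by $1$ for $|s_i|<3$. The points $s$ with $w+s/(3d)\in\ell^{-3}\mathbb Z^d$ form a grid of spacing $3d\ell^{-3}$. For $\ell\ge6d^2$, Lemma 1 gives
$$\varphi(z(x))=\sum_vc_v\,\varphi(\ell^{-3}v\cdot x+\theta)+O(3^{-\ell}).$$
The sum has at most $(\ell+1)^d\le e\ell^d$ terms, with $v\in\mathbb Z^d$, $|v|_\infty\le2W\ell^3$ and $|c_v|\le2$.

Write $\ell^3\theta=p+\vartheta$, with $p\in\mathbb Z$ and $0\le\vartheta<1$. Lemma 4 applies to $g(t)=c_v\varphi((t+\vartheta)/\ell^3)$. Substitute $t=v\cdot x+p$ in the resulting network. This keeps its parameters integer and multiplies its height by $O(W\ell^3)$. Adding these networks over $v$ proves the lemma. ∎

We can now convert a real network into an integer one of the same depth.

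**Theorem 2.** *Let $F$ be a real logistic network (2) with $N\ge1$ neurons, $|\alpha_i|\le1$ and $|z_i|_\infty\le W$, where $W\ge2$. Let $0<\delta\le\frac12$, and put $\Lambda=\log(NW/\delta)$. Then there is an integer network $G$ with gains $\pm1$ and $\|F-G\|\le\delta$ that has at most $C_dN\Lambda^{A+d+1}$ neurons and height at most $C_dW\Lambda^A$. Here $C_d$ depends only on $d$.*

*Proof.* Put $\beta(u)=\sigma(u)-\sigma(u/2)$. By (3), $\beta$ is a constant multiple of a bump. Let $\ell=\lceil C\Lambda\rceil$, with $C$ large in terms of $d$. For $|u|\le(d+1)W$, telescoping gives
$$\sigma(u)=\frac12+\sum_{s=0}^{3\ell-1}\beta(2^{-s}u)+O(e^{-\ell}).$$
The constant $\frac12$ is a fixed multiple of $\beta(z(x))$ with $z=(0,\dots,0,1)$. So $F$ is within $O(Ne^{-\ell})$ of a sum of $O(N\ell)$ functions of the kind treated in Lemma 5. Replace each by its integer network. The size and height are as stated. The total error is $O(N\ell^{A+d+1}e^{-\ell})$, which is at most $\delta$ if $C$ is large. ∎

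A larger real gain $\alpha$ is handled by splitting its neuron into $\lceil|\alpha|\rceil$ copies.

Powers of $\log(1/\delta)$ are needed in both bounds of Theorem 2. To approximate all the constants $\alpha\sigma(0)$, $0\le\alpha\le1$, the networks must take at least $1/(4\delta)$ different values at $x=0$. Integer networks of size at most $S$ and height at most $Q$ take at most $\min\{(2S+1)^{2Q+1},(4Q+3)^S\}$ values there. So if $S$ and $Q$ are bounded by powers of $\log(1/\delta)$, each is at least a constant times $\log(1/\delta)/\log\log(1/\delta)$.

Theorem 2 loses a logarithmic factor in the number of neurons. To remove this loss for Hölder functions, we show that most terms of a suitable expansion cost only a bounded number of integer neurons.

For $|z|\ge1$ and $L\ge1$, call $z$ *$L$-generic* if
$$\max\{|m|,\ |m\cdot z|\}\ge L\qquad\text{for all }m\in\mathbb Z^{d+1}\setminus\{0\}.$$

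**Lemma 6.** *Fix $d$, an integer $k\ge2$ and a number $0<b\le1$. Let $L$ be large, let $z$ be $L$-generic, and let $c$ be real with $|c|\le L^{-b}$. Then $c\,\sigma^{(k)}(z(x))$ is within $O(L^{-k})$, on $I$, of an integer network of size $O(1)$ and height $O(|z|)$. All constants depend only on $d,k,b$.*

*Proof. Step 1: local lattice coordinates.* Let $e_0=z$, and let $e_1,\dots,e_d$ be an orthonormal basis of $z^\perp$. Let $|\cdot|_z$ be the Euclidean norm in which $e_0,\dots,e_d$ are orthonormal. The dual norm of $m$ is $(\sum_i(m\cdot e_i)^2)^{1/2}$, which is at least $\max\{|m|,|m\cdot z|\}$. By the transference theorem, $\mathbb Z^{d+1}$ has covering radius at most $(d+1)/L$ in the norm $|\cdot|_z$.

Put $C_1=2(d+1)^2$. Choose an integer vector $z_0$ within this radius of $z$, and integer vectors $v_i$ within this radius of $(C_1/L)e_i$. In the basis $e_0,\dots,e_d$, the matrix with columns $(L/C_1)v_i$ is within $\frac12$ of the identity in operator norm.

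For $x\in I$ put
$$F(s)=\sigma\Big(z_0(x)+\sum_{i=0}^ds_iv_i(x)\Big).$$
For integer $s$ this is an integer neuron. We have $e_0(x)=z(x)$, and $|e_i(x)|\le\sqrt{d+1}$ for $i\ge1$. So (4) shows that $F$ is holomorphic and bounded by $2$ on a polydisc $|s_i|\le c_1L$, with $c_1>0$ depending only on $d$.

Write $z=z_0+\sum s_i^*v_i$ and $(0,\dots,0,1)=\sum y_iv_i$. Then $s^*=O(1)$, $y=O(L)$, and
$$\sigma^{(k)}(z(x))=(y\cdot\nabla)^kF(s^*).$$

*Step 2: integer coefficients.* Put $h=\lceil L^{1-b/k}\rceil$ and $\kappa=\lceil2k^2/b\rceil$. Let $p$ be the Taylor polynomial of $F$ at $0$ of total degree less than $\kappa$. Let $\Delta^\alpha$ denote forward differences with unit steps. Cauchy's estimates give
$$\Delta^\alpha p(0)=O(L^{-|\alpha|}),\qquad(y\cdot\nabla)^k(F-p)(s^*)=O(L^{k-\kappa})=O(L^{-k}),$$
and also
$$F(s)-p(s)=O((h/L)^\kappa)=O(L^{-k})\qquad\text{for }s=O(h).\tag{9}$$

Differentiating Newton's formula $p(s)=\sum_{|\alpha|<\kappa}\binom s\alpha\Delta^\alpha p(0)$, we get
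$$c\,(y\cdot\nabla)^kp(s^*)=\sum_{k\le|\alpha|<\kappa}\beta_\alpha\Delta^\alpha p(0),\qquad\beta_\alpha=O(|c|L^k)=O(h^k).$$
The $\beta_\alpha$ do not depend on $x$. Rounding them to integers $n_\alpha$ changes the sum by $O(L^{-k})$.

*Step 3: bounded size.* We trade large coefficients for long differences, as in Wright's "easier" Waring problem [22]. Let $T_i=1+\Delta_i$ be the unit shift. We work with integer polynomials in $\Delta_0,\dots,\Delta_d$. Terms of degree at least $\kappa$ annihilate $p$ and are discarded.

Call such a polynomial tame if the coefficient of each $\Delta^\alpha$ is $O(h^{|\alpha|})$. The polynomial $\sum n_\alpha\Delta^\alpha$ is tame. So is every product
$$(T_{i_1}^{a_1}-1)\cdots(T_{i_j}^{a_j}-1)=a_1\cdots a_j\,\Delta_{i_1}\cdots\Delta_{i_j}+\text{terms of higher degree},\tag{10}$$
where $1\le j<\kappa$ and $a_1,\dots,a_j$ are integers in $[0,h]$.

Expansion in base $h$ writes any integer that is $O(h^j)$ as a signed sum of $O(1)$ products $a_1\cdots a_j$ of this kind. So if a tame polynomial has lowest degree $j\ge1$, we can remove all its terms of degree $j$ by subtracting $O(1)$ signed products (10). What remains is tame, with a larger constant. Starting from $j=k$, nothing is left after fewer than $\kappa$ rounds.

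Each product (10) is a sum of $2^j$ signed shifts of length $O(h)$. Therefore
$$\sum_\alpha n_\alpha\Delta^\alpha p(0)=\sum_\nu\pm p(s_\nu),$$
with $O(1)$ integer points $s_\nu=O(h)$. The points and signs do not depend on $x$. By (9) we may replace $p$ by $F$ in the last sum. The resulting neurons have parameter vectors of $|\cdot|_z$-norm $O(1)$, and so of height $O(|z|)$. ∎

Now fix $d$ and $r$. From here on, constants may depend on both. Extend $f\in\mathcal H^r$ to a function on $\mathbb R^d$ with support in a fixed ball and Hölder norm $O(1)$. We use the Fourier transform $\hat f(\xi)=\int f(x)e^{-\mathrm i\xi\cdot x}dx$.

Fix a smooth real function $\chi_0$ that equals $1$ on $[0,\frac12]$ and $0$ on $[1,\infty)$. Let $P_Kf$ have Fourier transform $\chi_0(|\xi|/K)\hat f(\xi)$. Its convolution kernel is rapidly decreasing, has integral $1$ and has vanishing moments of positive order. This gives the Jackson estimate
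$$\sup|f-P_Kf|=O(K^{-r}).\tag{11}$$

**Lemma 7.** *For large $K$, the function $f_K=P_Kf-P_{K/2}f$ is within $O(K^{-3r})$, on $I$, of an integer network of size $O(K^d)$ and height $O(K\log^AK)$.*

*Proof.* Put
$$L=K^{1/(2d+6)},\qquad\eta=\frac r{4\pi},\qquad W=\frac K{\eta\log K}.$$
Fix an integer $k\ge(2d+6)(d+3r)$, so that $K^dL^{-k}\le K^{-3r}$.

*Step 1: directions.* The function $\chi(t)=\chi_0(t)-\chi_0(2t)$ is supported in $[\frac14,1]$. Fourier inversion in polar coordinates gives
$$f_K(x)=\int g_\omega(\omega\cdot x)\,d\omega,\qquad\hat g_\omega(\tau)=c_d|\tau|^{d-1}\chi(|\tau|/K)\hat f(\tau\omega).$$
Here $d\omega$ is the uniform probability measure on the unit sphere, which is $\{\pm1\}$ when $d=1$.

For $x\in I$, the function $\omega\mapsto g_\omega(\omega\cdot x)$ is an integral, of total weight $O(K^d)$, of exponentials $e^{\mathrm i\tau\omega\cdot(x-y)}$ with $|\tau(x-y)|=O(K)$. By Taylor's formula it is within $O(e^{-K})$ of a polynomial in $\omega$ of degree $O(K)$.

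On the sphere these polynomials form a space of dimension $O(K^{d-1})$. Carathéodory's theorem gives a quadrature rule that is exact on this space, with $O(K^{d-1})$ nodes $\omega_\nu$ and positive weights $\pi_\nu$ of sum $1$. By repeating nodes we may assume $\pi_\nu\le K^{1-d}$. Then
$$f_K(x)=\sum_\nu\pi_\nu g_{\omega_\nu}(\omega_\nu\cdot x)+O(e^{-K}).\tag{12}$$
This remains true after any common rotation of the nodes.

*Step 2: thresholds.* The Fourier transform of $\sigma^{(k)}$ is
$$S(\tau)=(\mathrm i\tau)^{k-1}\frac{\pi\tau}{\sinh\pi\tau}.$$
Define a real function $\gamma_\omega$ by $\hat\gamma_\omega(\tau)=\hat g_\omega(\tau)/S(\tau/W)$. We claim that
$$\sup|\gamma_\omega|=O(K^{d-1-r/2}),\qquad\int|\hat\gamma_\omega|=O(K^{d+r}).\tag{13}$$

Indeed, $\hat f(\tau\omega)$ is bounded. It is the Fourier transform of $f^\omega(t)=\int_{\omega^\perp}f(t\omega+y)\,dy$, which has Hölder norm $O(1)$. The multiplier that takes $f^\omega$ to $\gamma_\omega$ is supported in $K/4\le|\tau|\le K$. Since $e^{\pi K/W}=K^{r/4}$, its derivatives of order $s=0,1,2$ are $O(K^{d-1-s+r/4}\log^2K)$. This gives the second bound. It also shows that the convolution kernel of the multiplier has $L^1$ norm $O(K^{d-1+r/4}\log^2K)$. That kernel annihilates $P_{K/8}f^\omega$, so the one-dimensional case of (11) gives the first bound.

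Let $M=C_2K$, where $C_2$ is a large constant. Poisson's summation formula gives
$$\frac WM\sum_{j\in\mathbb Z}e^{\mathrm i\tau j/M}\sigma^{(k)}\big(W(t-j/M)\big)=\sum_{l\in\mathbb Z}S\Big(\frac{\tau+2\pi lM}W\Big)e^{\mathrm i(\tau+2\pi lM)t}.$$
For $|\tau|\le K$, the terms with $l\ne0$ total $O(e^{-M/W})=O(K^{-\eta C_2})$. Integrate against $\hat\gamma_\omega(\tau)/(2\pi)$. If $C_2$ is large enough, (13) gives
$$g_\omega(t)=\frac WM\sum_j\gamma_\omega(j/M)\,\sigma^{(k)}\big(W(t-j/M)\big)+O(K^{-3r}).$$
For $|t|\le\sqrt d$, the terms with $|j|>2\sqrt d\,M$ total $O(K^de^{-W})$, and we discard them. With (12) we obtain, on $I$,
$$f_K(x)=\sum_{\nu,j}c_{\nu j}\,\sigma^{(k)}(z_{\nu j}(x))+O(K^{-3r}),\qquad z_{\nu j}=W(\omega_\nu,-j/M).\tag{14}$$
There are $O(K^d)$ terms. They satisfy $c_{\nu j}=O(K^{-r/2})$ and $W\le|z_{\nu j}|=O(W)$.

*Step 3: most terms are generic.* Rotate the nodes by a uniformly random orthogonal map. Fix a nonzero integer vector $m=(m',q)$ with $|m|<L$. We count the pairs $(\nu,j)$ with $|m\cdot z_{\nu j}|<L$.

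If $q\ne0$, each $\nu$ gives at most $1+2LM/W=O(L\log K)$ values of $j$. If $q=0$, then $|m'|\ge1$, and the event $|m'\cdot\omega_\nu|<L/W$ has probability $O(L/W)$. In both cases the expected count is $O(K^{d-1}L\log K)$.

There are $O(L^{d+1})$ vectors $m$. So for some rotation the number of terms of (14) that are not $L$-generic is
$$O(K^{d-1}L^{d+2}\log K)=O(K^{d-1/2}).$$

*Step 4: replacement.* Put $b=\min\{r,1\}$. For large $K$ we have $|c_{\nu j}|\le L^{-b}$. Lemma 6 replaces the generic terms by integer networks of total size $O(K^d)$ and height $O(K)$. Their total error is $O(K^dL^{-k})=O(K^{-3r})$.

For large $K$, each $c_{\nu j}\sigma^{(k)}$ is a bump. Apply Lemma 5 to the remaining terms, with $\ell=\lceil(d+3r)\log K\rceil$. Their total size is $O(K^{d-1/2}\ell^{A+d})=O(K^d)$, their height is $O(K\log^AK)$, and their total error is $O(K^{-3r})$. ∎

**Theorem 3.** *Let $d\ge1$ and $r>0$. There is a constant $C$, depending only on $d$ and $r$, with the following property. For every $f\in\mathcal H^r$ and every $K\ge2$, some integer network $G$ with gains $\pm1$, at most $CK^d$ neurons and height at most $CK\log^AK$ satisfies*
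$$\|f-G\|\le CK^{-r}.$$
*Consequently the upper bound in (1) holds for all $N\ge2$ and $n\ge1$.*

*Proof.* For bounded $K$ the zero network suffices, so let $K$ be large. Choose an integer $J$ such that $K_0=2^{-J}K$ lies in $[K^{1/3},2K^{1/3})$. By (11),
$$f=P_{K_0}f+\sum_{j=0}^{J-1}f_{2^{-j}K}+O(K^{-r}).$$
Apply Lemma 7 to each term of the sum. The sizes add up to $O(K^d)$, and the errors add up to $O(K_0^{-3r})=O(K^{-r})$.

It remains to treat $P_{K_0}f$. Periodize it with a fixed period so large that the nontrivial translates of the support of $f$ stay at distance at least $1$ from $I$. The kernel of $P_{K_0}$ decreases rapidly, so this changes the values on $I$ by $O(K_0^{-3r})$. By Poisson's formula, the result is a sum of $O(K_0^d)$ terms $c\cos z(x)$, with $c=O(1)$ and $|z|=O(K_0)$.

For $u=O(K_0)$, telescoping over $O(K_0)$ consecutive integers $j$ gives
$$\cos u=\sum_j\varphi_j(u-j)+O(e^{-K_0}),\qquad\varphi_j(v)=\cos(v+j)\,[\sigma(v+1)-\sigma(v)].$$
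Each $\varphi_j$ is a bounded multiple of a bump. So $O(K_0^{d+1})=O(K^{2d/3})$ applications of Lemma 5 suffice. With $\ell=\lceil(d+r)\log K\rceil$, they give size $O(K^d)$, height $O(K\log^AK)$ and error $O(K^{-r})$. This proves the first assertion.

Given $N$ and $n$, take $K=c\min\{N^{1/d},2^n/n^A\}$ with $c$ small. If $K\ge2$, the network just constructed has at most $N$ neurons and height at most $2^n-1$. If $K<2$, the zero network gives the bound. ∎

We can now read off the word length. Fix a constant $C'\ge2C$, with $C$ as in (1). Let $n(N)$ be the least $n$ for which $E(N,n)\le C'N^{-r/d}$. Theorems 1 and 3 give
$$\frac1d\log_2N-\log_2\log N-O(1)\ \le\ n(N)\ \le\ \frac1d\log_2N+A\log_2\log N+O(1).\tag{15}$$
The lower bound allows $n$-bit gains, while the upper bound uses only the gains $\pm1$.

In terms of a small target error $\varepsilon$, it suffices to take
$$N=O(\varepsilon^{-d/r}),\qquad n=\frac1r\log_2\frac1\varepsilon+O\Big(\log\log\frac1\varepsilon\Big).\tag{16}$$
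For $r>1$ and small $\varepsilon$, each parameter thus has fewer bits than the $\log_2(1/\varepsilon)$ bits of accuracy in the output.

Finally, the ratio of the two sides of (1) is $O(\log^{(A+1)r}N)$ for every $n$. This is immediate when $n\le2\log_2N$. For larger $n$, the right side is $O(N^{-r/d})$.

## 4. Conclusions

For the logistic activation, we have answered the question of [2] on error, neurons and bits, in every dimension and on every Hölder ball, up to a power of $\log N$. One hidden layer with integer weights, integer thresholds and gains $\pm1$ attains the order $N^{-r/d}$ known for real parameters. The word length needed for this is given by (15). Theorem 2 also converts any real logistic network with one hidden layer and bounded gains into an integer one, at a cost that is polylogarithmic in fixed dimension.

Some questions remain. We have not found the exact logarithmic factors in (1) or the second term in (15). The exponent $A$ that our proof gives is too large for direct use in hardware design. We have also not classified the activations for which Theorem 2 holds. Lemma 3 uses the exact form of the logistic tail, and some restriction on the activation is necessary, as the non-density theorem of [2] shows.

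## References

[1] Banaszczyk, W. (1993). New bounds in some transference theorems in the geometry of numbers. Mathematische Annalen, 296, 625–635.

[2] Bao, J., Zhou, L., & Yan, Y. (2012). Analysis on complexity of neural networks using integer weights. Applied Mathematics & Information Sciences, 6(2).

[3] Beknazaryan, A. (2021). Neural networks with superexpressive activations and integer weights. arXiv:2105.09917.

[4] Bloch, A., & Pólya, G. (1932). On the roots of certain algebraic equations. Proceedings of the London Mathematical Society (2), 33, 102–114.

[5] Bölcskei, H., Grohs, P., Kutyniok, G., & Petersen, P. (2019). Optimal approximation with sparsely connected deep neural networks. SIAM Journal on Mathematics of Data Science, 1(1), 8–45.

[6] Chui, C. K., & Li, X. (1992). Approximation by ridge functions and neural networks with one hidden layer. Journal of Approximation Theory, 70(2), 131–141.

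[7] Cybenko, G. (1989). Approximation by superpositions of a sigmoidal function. Mathematics of Control, Signals, and Systems, 2(4), 303–314.

[8] Daubechies, I., & DeVore, R. (2003). Approximating a bandlimited function using very coarsely quantized data: A family of stable sigma-delta modulators of arbitrary order. Annals of Mathematics, 158(2), 679–710.

[9] DeVore, R. A., & Lorentz, G. G. (1993). Constructive Approximation. Springer.

[10] Draghici, S. (2002). On the capabilities of neural networks using limited precision weights. Neural Networks, 15(3), 395–414.

[11] Ferguson, L. B. O. (1980). Approximation by Polynomials with Integral Coefficients. American Mathematical Society.

[12] Fu, Z., & Wang, Y. (2026). Optimal Sobolev approximation by deterministic and random shallow sigmoidal networks. arXiv:2608.19797.

[13] Gühring, I., & Raslan, M. (2020). Approximation rates for neural networks with encodable weights in smoothness spaces. arXiv:2006.16822.

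[14] Güntürk, C. S., & Li, W. (2021). Approximation of functions with one-bit neural networks. arXiv:2112.09181.

[15] Jetter, K., Stöckler, J., & Ward, J. D. (1999). Error estimates for scattered data interpolation on spheres. Mathematics of Computation, 68, 733–747.

[16] Khan, A. H. (2017). Lightweight neural networks. arXiv:1712.05695.

[17] Li, B., Shen, Z., Yang, H., & Zhang, S. (2026). Optimal tradeoffs between network size and parameter magnitude in neural approximation and minimax regression. arXiv:2609.25710.

[18] Maiorov, V. E., & Meir, R. (2000). On the near optimality of the stochastic approximation of smooth functions by neural networks. Advances in Computational Mathematics, 13, 79–103.

[19] Mhaskar, H. N. (1996). Neural networks for optimal approximation of smooth and analytic functions. Neural Computation, 8(1), 164–177.

[20] Petrushev, P. P. (1998). Approximation by ridge functions and neural networks. SIAM Journal on Mathematical Analysis, 30(1), 155–189.

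[21] Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. Transactions of the American Mathematical Society, 133, 167–178.

[22] Wright, E. M. (1934). An easier Waring's problem. Journal of the London Mathematical Society, 9, 267–272.
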